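# A short proof that faithfulness does not give uniform consistency

Claude

*Autonomous unpublished manuscript*

## Summary

Robins, Scheines, Spirtes and Wasserman showed that, when a confounder may be unobserved, faithfulness permits pointwise consistent tests of no causal effect but no uniformly consistent test. We give a short, self-contained proof of their theorem, including its positive assertions. At a fixed sample size, error probabilities are polynomials in the conditional probability tables, so an error bound for faithful models also holds for their degenerate limits. We may therefore take the confounder to be equal to the treatment. This one construction fits every observed distribution, both with no effect and with an effect of magnitude at least one half. It needs only a binary confounder and gives an inequality for each sample size. The same device handles their second example and their result for linear Normal models.

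*Some key words*: Confounding; Directed acyclic graph; Faithfulness; Uniform consistency.

## 1. Introduction

Under faithfulness, some causal conclusions can be read from the distribution of the observed variables even when confounders are hidden (Spirtes et al., 2000). Robins et al. (2003) showed that such conclusions carry no uniform guarantee in finite samples. Their central result, Theorem 1, concerns a binary treatment, a binary outcome and a discrete confounder.

Their proof of nonexistence uses three constructions. A four-valued confounder rules out rejection, and two further constructions rule out acceptance, according as treatment and outcome are dependent or independent. Each is preceded by a perturbation to full support, and the pieces are joined by total variation estimates. We know of no simpler proof of that theorem in the literature. Zhang & Spirtes (2003) prove a related result for Normal models by matching correlation matrices and bounding a Kullback–Leibler divergence. Bhadane et al. (2026) give general topological criteria for tests with three outcomes, which must then be verified for the hypotheses at hand.

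The proof given here uses one construction and one passage to the limit. Its ingredients have precedents. The polynomial argument for the abundance of faithful distributions is due to Spirtes et al. (2000) and Meek (1995); see Lin & Zhang (2020) and Boeken et al. (2024) for topological versions. We prove the little that we need. Extending an error bound to the closure of a hypothesis is the method of Bahadur & Savage (1956) and Romano (2004). The extreme effects in our construction are the bounds of Robins (1989) and Manski (1990). The closest construction is that of Peña (2022), who uses a confounder nearly equal to the treatment to show that bounds of this kind are sharp; see also Sjölander (2020). Our contribution is to remove faithfulness and full support first. The confounder can then be an exact copy, and the same copy serves for both hypotheses and for all observed distributions.

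Sections 2 and 3 give the definitions. Section 4 states the main theorem and treats the second example of Robins et al., whose published statement needs a qualification. Section 5 covers Normal models, and § 6 contains some remarks. All proofs are in the Appendix.

## 2. The model and two examples

Let $G$ be a directed acyclic graph whose vertices are random variables, each with a fixed finite range of at least two values. A 'model' on $G$ is a collection $t$ of tables, giving the distribution of each variable for each configuration of its parents. Zero entries are allowed. The product of the tables is a joint distribution $P_t$, and the distributions so obtained are those 'Markov' to $G$.

We say that $G$ 'entails' a conditional independence relationship if it holds for every model on $G$. A model is 'faithful' if it has only the entailed relationships. It has 'full Markov support' if every configuration of the parents of every variable has positive probability, in which case $P_t$ and $G$ determine $t$. These are the definitions of Robins et al. (2003, § 2). We call a model 'admissible' if it is faithful and has full Markov support.

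*Example* 1. This is Example 2 of Robins et al. The treatment $X$ and outcome $Y$ take values in $\{0,1\}$, and $Z$ is a potential confounder. The graph may contain any subset of the arrows $Z\to X$, $Z\to Y$ and $X\to Y$. The causal effect is

$$
\theta=\sum_z \mathrm{pr}(Z=z)\{E(Y\mid X=1,Z=z)-E(Y\mid X=0,Z=z)\}. \tag{1}
$$

We read the conditional means from the table for $Y$. Thus $\theta$ is defined for every model, is a polynomial in $t$, and vanishes if $X\to Y$ is absent.

*Example* 2. This is their Example 3. There are a binary covariate $X$, a binary treatment $Y$, an outcome $Z$ and potential confounders $R$ and $S$. The graph may contain any subset of the arrows in

$$
X\to Y\to Z,\qquad Y\leftarrow R\to Z,\qquad X\leftarrow S\to Z.
$$

Our arguments apply whether or not $X\to Z$ is also permitted. We scale $Z$ so that its smallest and largest possible values are 0 and 1, and assume that $R$ has at least three values. The effect $\theta$ of $Y$ on $Z$ is defined as in (1), with adjustment for $W=(X,R,S)$.

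## 3. Consistent tests

Fix a class of models, and consider $H_0:\theta=\theta_0$ against $H_1:\theta\ne\theta_0$. A test is a sequence of functions $\phi_n$ of $n$ independent copies of the observed variables. Its values 0, 1 and 2 stand for accepting $H_0$, rejecting $H_0$ and abstaining. Its largest error probabilities over the class are

$$
\alpha_n=\sup_{\theta=\theta_0}P_t^n(\phi_n=1),\qquad
\beta_n(\delta)=\sup_{|\theta-\theta_0|\ge\delta}P_t^n(\phi_n=0),
$$

where an empty supremum is zero.

**Definition 1.** *A test is nontrivial if $P_t^n(\phi_n=j)\to1$ for some model in the class and some $j\in\{0,1\}$.*

**Definition 2.** *A test is pointwise consistent if, under each model in the class, the probability of choosing the false hypothesis tends to zero. It is uniformly consistent if $\alpha_n\to0$ and $\beta_n(\delta)\to0$ for every $\delta>0$.*

## 4. Nonexistence of uniformly consistent tests

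### 4·1. *Example* 1

The following is Theorem 1 of Robins et al. (2003), strengthened by the inequalities (2).

**Theorem 1.** *In Example 1, let $\theta_0=0$.*

(i) *If $Z$ is observed, some nontrivial test is uniformly, and hence pointwise, consistent over the models with full Markov support.*

(ii) *If $Z$ is unobserved, some nontrivial test is pointwise consistent over the admissible models.*

(iii) *If $Z$ is unobserved, no nontrivial test is uniformly consistent over the admissible models. Indeed, for every test, every $n$, every distribution $p$ of the observed variables and every $0<\delta<\frac12$,*

$$
p^n(\phi_n=1)\le\alpha_n,\qquad p^n(\phi_n=0)\le\beta_n(\delta). \tag{2}
$$

The idea behind (iii) is that, when $X=Z$, the data never visit the rows of the table for $Y$ in which $x\ne z$. Those rows nevertheless enter (1). We can fill them in to make the effect zero or to make it large, and the distribution of the data does not change.

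*Remark* 1. Abstention is needed even in (i). The models in the proof of (iii) share the distribution of all three variables. That proof therefore gives $\alpha_n+\beta_n(\delta)\ge1$, for $\delta<\frac12$, for any test that never abstains, even if $Z$ is observed. The test that Robins et al. propose for (i) never abstains. Their step (A1) needs uniform continuity of $\theta$ in the joint distribution, which fails near empty $(x,z)$ cells. Our proof of (i) repairs this point.

### 4·2. *Example* 2

Theorem 2 of Robins et al. (2003), stated there without proof, makes the corresponding assertions for Example 2 and any $\theta_0$. When the range of the outcome is fixed, the nonexistence assertion must be qualified for $\theta_0\ne0$: acceptance remains impossible, but rejection does not.

**Theorem 2.** *In Example 2, parts* (i) *and* (ii) *of Theorem 1 hold for every $\theta_0$, with $(R,S)$ as the confounder. Part* (iii) *holds for $\theta_0=0$. For $\theta_0\ne0$ the second inequality in* (2) *still holds, but there is a nontrivial uniformly consistent test, based on $(X,Y,Z)$, that only rejects or abstains.*

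## 5. A generalisation

Let $O$ be any finite set of observed variables containing $B$ and $C$. Consider all faithful linear structural equation models, on all directed acyclic graphs whose vertices include $O$, with independent centred Normal errors of positive variance. Entailment is understood within the Normal family; by Meek (1995), this is the same as entailment over all Markov distributions. Let $\theta$ be the change in the mean of $C$ when the value to which $B$ is set increases by one unit. The variables are not required to be standardised. The next result gives Theorem 6 of Robins et al. (2003).

**Theorem 3.** *In this class,* (2) *holds for every $\theta_0$, every test, every $n$, every nonsingular centred Normal distribution $p$ of $O$ and every $\delta>0$. Hence no nontrivial test is uniformly consistent.*

## 6. Remarks

By (2), the probability of reaching any decision is at most $\alpha_n+\beta_n(\delta)$. A uniformly consistent test in Theorem 1(iii) must therefore abstain with probability tending to one, uniformly over all observed distributions. This is so even if protection against false acceptance is required only for effects of magnitude at least 0·49.

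The admissible models that approach our construction make the treatment nearly a function of the confounder. The assumptions of the original theorem allow this. We do not claim (2) for smaller classes in which the treatment probabilities are bounded away from 0 and 1 by a known amount.

## Appendix

### *Proofs*

**Lemma A1.** *Every model on $G$ is a limit of admissible models on $G$.*

*Proof.* Omit one redundant entry from each row of each table. Then $t$ ranges over a convex set with nonempty interior, and each cell probability of $P_t$ is a nonzero polynomial in $t$. A relationship $A\perp\!\!\!\perp B\mid C$ says that all the polynomials

$$
P_t(a,b,c)P_t(c)-P_t(a,c)P_t(b,c) \tag{A1}
$$

vanish. If $G$ does not entail it, then by definition one of them is not identically zero. Choose one such polynomial for each of the finitely many relationships not entailed, and multiply these and all the cell probabilities together. The product is a nonzero polynomial, so it is nonzero on a dense set. Every $t$ in that set is admissible. □

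*Proof of Theorem* 1(iii). Given $p$, label two values of $Z$ as 0 and 1, give $Z$ the distribution that $X$ has under $p$, and set $X=Z$. Let $q_z=p(Y=1\mid X=z)$, with $q_z=0$ when this is undefined, and let $u=p(X=Y)$. Specify $\mathrm{pr}(Y=1\mid x,z)$ in one of three ways.

| Model | $x=z$ | $x\ne z$ | Graph | $\theta$ |
|---|---|---|---|---|
| (a) | $q_z$ | $q_z$ | $X\leftarrow Z\to Y$ | $0$ |
| (b) | $q_z$ | $x$ | complete | $u$ |
| (c) | $q_z$ | $1-x$ | complete | $u-1$ |

Since $x\ne z$ never occurs, $(X,Y)$ has distribution $p$ in each model. For (b), formula (1) gives

$$
\theta=p(X=1)q_1+p(X=0)(1-q_0)=u.
$$

In (c) the contrasts at $z=0$ and $z=1$ are each smaller by one, so $\theta=u-1$. Hence one of (b) and (c) has $|\theta|\ge\frac12$.

Fix $n$. Both $\theta$ and $P_t^n(\phi_n=j)$ are polynomials in $t$, and so are continuous. By Lemma A1, model (a) is a limit of admissible models without the arrow $X\to Y$. These have $\theta=0$ and so reject with probability at most $\alpha_n$. Likewise, one of (b) and (c) is a limit of admissible models with $|\theta|>\delta$, and these accept with probability at most $\beta_n(\delta)$. Taking limits gives (2). If the test is uniformly consistent, both bounds tend to zero, and the test is trivial. □

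*Proof of Theorem* 1(ii). As in Robins et al., we accept when no association is seen. Let $c=\mathrm{cov}(X,Y)$, and let $\hat c=c+O_p(n^{-1/2})$ be the sample covariance. Accept if $|\hat c|\le n^{-1/3}$, and otherwise abstain. This test never rejects.

If $\theta\ne0$, the graph contains $X\to Y$. It then does not entail $X\perp\!\!\!\perp Y$, since $Y$ could copy a fair coin $X$. The variables are binary, so faithfulness gives $c\ne0$, and the probability of acceptance tends to zero. Under an admissible model with no arrows, $c=0$ and that probability tends to one. □

*Proof of Theorem* 1(i). We use the familiar device of reading a three-way decision from a confidence set; see for example Esteves et al. (2016). The vector $\hat P$ of sample proportions satisfies $E\|\hat P-P_t\|^2\le1/n$ in the Euclidean norm. Thus the event $D_n=\{\|\hat P-P_t\|\le n^{-1/3}\}$ has probability at least $1-n^{-1/3}$.

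Let $I_n$ be the set of effects of all models in the class whose distributions lie within $n^{-1/3}$ of $\hat P$. Reject if $\theta_0\notin I_n$. Accept if $\theta_0\in I_n$ and $I_n$ has diameter at most $n^{-1/4}$. Otherwise abstain. On $D_n$ the true effect lies in $I_n$. Hence $\alpha_n\le n^{-1/3}$, and $\beta_n(\delta)\le n^{-1/3}$ once $n^{-1/4}<\delta$.

For nontriviality, take any model with no empty cell. Near its distribution, (1) is a single smooth function of the joint distribution, whatever the graph. On $D_n$ the diameter of $I_n$ is therefore $O(n^{-1/3})$, and for large $n$ the test chooses the true hypothesis. □

This completes the proof of the main theorem.

*Proof of Theorem* 2. The proof of (i) is unchanged.

For (ii) we follow the reasoning of Robins et al. (2003, § 3). Suppose that, in an admissible model, $X$ and $Y$ are dependent and $X\perp\!\!\!\perp Z\mid Y$. Then the graph contains $X\to Y$ and entails $X\perp\!\!\!\perp Z\mid Y$. It cannot contain $X\to Z$ or $X\leftarrow S\to Z$, since either would allow $Z=X$ to be a fair coin with $Y$ constant. Nor can it contain $Y\leftarrow R\to Z$, which would allow $Y=X+R\pmod 2$ and $Z=R$ for independent fair coins $X$ and $R$. Any parents of $Z$ other than $Y$ are thus among $R$ and $S$ and have no other child. They are jointly independent of $Y$, so $\theta$ equals

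$$
\Delta=E(Z\mid Y=1)-E(Z\mid Y=0).
$$

Declare an independence relationship to hold if the sample versions of its polynomials (A1) all have magnitude at most $n^{-1/3}$. If the above pattern is declared, accept when the sample version of $\Delta$ is within $n^{-1/3}$ of $\theta_0$, and reject when it is not. Otherwise abstain. Sampling errors are $O_p(n^{-1/2})$, so the test is pointwise consistent. It chooses the true hypothesis with probability tending to one under every admissible model whose only arrows are $X\to Y\to Z$.

For (iii), given $p$, let $S$ have the distribution of $X$ and set $X=S$. Cut $[0,1]$ at the two points $p(Y=1\mid X=x)$, choosing undefined conditional distributions arbitrarily. Let $R$ record which of the three, possibly empty, pieces contains an independent uniform variable. Let $f(x,r)$ indicate that piece $r$ lies to the left of the cut for $x$, and set $Y=f(X,R)$. In rows of the table for $Z$ with $y=f(s,r)$, draw $Z$ from $p\{\,\cdot\mid X=s,Y=f(s,r)\}$. In rows with $y\ne f(s,r)$, either (a) make that same draw, (b) set $Z=y$, or (c) set $Z=1-y$. In rows belonging to unused values of $R$ or $S$, set the child to zero.

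All three models have observed distribution $p$, and (a) needs no arrow $Y\to Z$. As before, the effects are $0$, $u$ and $u-1$, where now

$$
u=E\{YZ+(1-Y)(1-Z)\}.
$$

One of $u$ and $u-1$ is at least $\frac12$ from $\theta_0$. The passage to the limit in Theorem 1(iii) gives the second inequality in (2) for every $\theta_0$, and the first for $\theta_0=0$.

Finally, let $\theta_0\ne0$. In any model, let $\mu_y\in[0,1]$ be the mean in the table for $Z$ at $(y,W)$, and put $M=Y\mu_1+(1-Y)(1-\mu_0)$. Then $M-1\le\mu_1-\mu_0\le M$. Taking expectations gives the Robins–Manski bounds $u-1\le\theta\le u$. Let $\hat u$ be the sample version of $u$. Reject if $\theta_0$ is more than $n^{-1/3}$ from $[\hat u-1,\hat u]$, and otherwise abstain. Then $\beta_n(\delta)=0$, and $\alpha_n\le n^{-1/3}$ by Chebyshev's inequality. Lemma A1, applied to models with $Z=1-Y$ and with $Z=Y$, gives admissible models with $u$ arbitrarily near 0 and 1. For one of these, $\theta_0\notin[u-1,u]$, and the probability of rejection tends to one. □

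*Proof of Theorem* 3. Fix $p$ and a real number $z$. Order $O$ with $B$ first and $C$ second, and represent $p$ by regressing each variable on its predecessors. In particular, $C=rB+e$. Introduce a latent variable $A$ with the distribution of $B$, independent of the errors, and replace the first two equations by

$$
B=A,\qquad C=zB+(r-z)A+e.
$$

The observed distribution is still $p$, and the effect is $z$. Let $G$ be the complete graph in the order $A,B,C,\ldots$, with $B\to C$ deleted if $z=0$.

Let $t$ list the coefficients on the arrows of $G$ and the error variances, the latter ranging over $[0,\infty)$. The covariances are polynomials in $t$. When the error variances are positive, each conditional independence relationship is the vanishing of certain minors of the covariance matrix. The proof of Lemma A1 therefore applies, with these minors in place of (A1) and the error variances in place of the cell probabilities. It gives faithful models on $G$, with positive error variances, that converge to the displayed model.

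Their effects $z_k$ tend to $z$, and are all zero if $z=0$. If $z\ne0$, multiply $C$ by $z/z_k$ in the $k$th model, for large $k$. This preserves the graph, faithfulness and the convergence, and makes the effect exactly $z$. Since $p$ is nonsingular, the densities of the observed sample converge pointwise to that of $p^n$. By Scheffé's theorem, which says that pointwise convergence of probability densities to a probability density implies convergence in total variation, the probability that $\phi_n=j$ converges to $p^n(\phi_n=j)$. Taking $z=\theta_0$ and then $z=\theta_0+\delta$ gives (2). □
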